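\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Which Tropical Extremal Problems\\ Have Closed-Form Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\maketitle

\begin{abstract}
The minimization of a tropical rational function with prescribed exponents and indeterminate coefficients is examined over an idempotent semifield. The problem extends that of minimizing $\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}$, which has a closed-form solution. All extensions with finitely many kinds of monomials are classified by the length of the shortest formula for the minimum. Explicit conditions on the exponents divide them into three classes. For $N$ coefficients, the length is $N^{\Theta(\log N)}$ in the first class and $2^{\Theta(N)}$ in the second. In the third class, there are no short formulas unless all of P has Boolean formulas of quasi-polynomial size, and a hypothesis of this kind is shown to be unavoidable. The exponential bound uses a new method based on the continuous dependence of breakpoints on parameters. The method also shows that no bounded number of tropical matrix operations solves the problem with two-sided linear constraints.
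\end{abstract}

\section{Introduction}

Extremal problems over idempotent semifields serve as models in scheduling, location and the analysis of discrete event systems \cite{Butkovic10,Krivulin14}. They are solved in two rather different ways. For some problems, an optimum is found by an iterative algorithm \cite{Butkovic10,Gaubert12,Parsons20}. For others, the minimum and the minimizers are written down at once by means of a few matrix operations. A model for the second approach is Krivulin's treatment \cite{Krivulin12,Krivulin15} of the function $\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}$, which has been carried over to many other objective functions and constraints.

These closed forms were found one at a time. To our knowledge, there is no general criterion for the existence of a short closed form. Nor has one been ruled out for general linear constraints, the direction of research proposed in \cite{Krivulin12}. Running time does not explain the difference between the two kinds of problems. Two-sided linear systems reduce to mean-payoff games, for which strongly polynomial algorithms have recently been announced (see \cite{Comin26} and the references there).

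In this paper, we add arbitrary rational terms to Krivulin's function and ask how long a formula for the minimum must be. The answer is read off from the exponents of the added terms. We describe the terms that admit formulas of the same order of length as the original problem, and show that all other terms lead to much longer formulas. For polynomial terms, for homogeneous terms and for two-sided linear constraints, the lower bounds are exponential and unconditional. For one explicitly described class, the lower bound depends on a standard conjecture about Boolean formulas. We prove that an unconditional bound for that class would settle an open problem of Boolean complexity.

Section~\ref{S-Def} gives the definitions and two lemmas about formulas. Section~\ref{S-Known} reviews known solutions and lower bounds. In Section~\ref{S-Main}, we state and prove the classification and then apply it to particular problems.

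\section{Basic Definitions and Results}\label{S-Def}

The algebraic notation follows \cite{Krivulin12}; see \cite{Butkovic10} for background.

\subsection{Idempotent Semifield}

Let $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ be a commutative idempotent semifield with more than two elements, which is linearly ordered and admits rational powers. The set $\mathbb{X}_{+}=\mathbb{X}\setminus\{\mathbb{0}\}$ is then a nontrivial divisible ordered abelian group, in which
$$
x\oplus y=\max(x,y),
\qquad
(x^{-1}\oplus y^{-1})^{-1}=\min(x,y).
$$
The sign $\otimes$ is omitted. The basic example is $\mathbb{R}_{\max,+}$, where $\mathbb{0}=-\infty$, $\mathbb{1}=0$, the product is the ordinary sum, and $x^{r}$ is the ordinary multiple $rx$.

\subsection{Matrix Algebra}

Matrices are added and multiplied by the usual rules with $\oplus$ and $\otimes$. The conjugate $\bm{x}^{-}$ of a column vector is obtained by transposing it and inverting its nonzero entries. The star and the spectral radius of a matrix $A$ of order $n$ are
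$$
A^{\ast}=I\oplus A\oplus\cdots\oplus A^{n-1},
\qquad
\lambda=\bigoplus_{m=1}^{n}\mathop\mathrm{tr}\nolimits^{1/m}(A^{m}).
$$

\subsection{Closed-Form Expressions}\label{S-Formulas}

A \emph{formula} is built from the constant $\mathbb{1}$ and from parameters ranging over $\mathbb{X}_{+}$ by $\oplus$, $\otimes$ and rational powers, negative ones included. Its \emph{length} is the number of symbols needed to write it out, with exponents written as fractions of binary integers. Its \emph{depth} is the largest number of nested binary operations.

Consider matrices of order $n$ with a given pattern of zeros. By repeated squaring, the nonzero entries of their sums, products, conjugates, powers up to $n$ and stars, as well as their traces and spectral radii, have formulas of depth $O(\log^{2}n)$. An expression with a bounded number of such nested operations, and of sums over polynomially many indices, therefore expands into formulas of length $n^{O(\log n)}$. Accordingly, we regard formulas as short if their length is \emph{quasi-polynomial}, that is, at most $2^{(\log n)^{O(1)}}$.

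The assertion that a given formula equals the minimum in a given problem for all values of the parameters is a first-order sentence about the ordered group $\mathbb{X}_{+}$. All nontrivial divisible ordered abelian groups satisfy the same such sentences \cite[Section~3.1]{Marker02}. Hence it suffices to work in $\mathbb{R}_{\max,+}$. \emph{All lemmas and proofs below use ordinary arithmetic notation.}

Call an expression \emph{plain} if it is built from affine functions, its \emph{leaves}, by the binary operations $\max$, $\min$ and $+$. Moving the exponents of a formula to its leaves makes it plain, with the same depth and number of leaves. The following lemma adapts the balancing argument of Spira and Brent \cite{Spira71,Brent74}.

\begin{lemma}\label{L-Balance}
A plain expression with $l$ leaves is equal to a plain expression of depth at most $3\log_{3/2}l$ whose leaves are copies of the original ones.
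\end{lemma}
\begin{proof}
Let $l\geq2$. Descending from the root to the larger operand each time, we find a subexpression $g$ with more than $l/3$ and at most $2l/3$ leaves. The whole expression is obtained from $g$ by successive operations $\max(\cdot,h)$, $\min(\cdot,h)$ and $\cdot+h$. At every step, the result has the form
$$
\max(a,\min(b,g+c)).
$$
Indeed, we start with $a=-\infty$, $b=+\infty$, $c=0$, and apply an operation of the first kind to $a$, of the second kind to $a$ and $b$, and of the third kind to $a$, $b$ and $c$. In the end, each of $a$, $b$, $c$ either keeps its initial value and is omitted, or has at most $2l/3$ leaves. The bound follows by induction.
\end{proof}

\subsection{Breakpoints of Formulas}

It is well known that a shallow expression has few breakpoints on a line. We need the stronger fact that they can be listed continuously as the line moves.

\begin{lemma}\label{L-Break}
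Let $f(s,\bm{z})$ be a plain expression of depth $d$ in $s\in\mathbb{R}$ and $\bm{z}\in\mathbb{R}^{m}$. There is a list of fewer than $4^{d}$ continuous functions $\psi_{j}\colon\mathbb{R}^{m}\to\mathbb{R}$ such that, for every $\bm{z}$, the function $f(\cdot,\bm{z})$ is affine on each interval that contains no point $\psi_{j}(\bm{z})$.
\end{lemma}
\begin{proof}
For a leaf, the list is empty. Otherwise, let $g$ and $h$ be the operands of the last operation. Join their lists and sort the result pointwise, which preserves continuity. We obtain $K\leq2\cdot4^{d-1}-2$ functions, and they suffice if $f=g+h$.

For a maximum or minimum, we add one function for each of the $K+1$ intervals $(l(\bm{z}),r(\bm{z}))$ cut out by the sorted list, including the unbounded ones. On the open set $U=\{\bm{z}:l(\bm{z})<r(\bm{z})\}$, the difference $g-h$ is affine in $s$ on this interval. Its slope is locally a difference quotient at two fixed points, and so is continuous on $U$. It takes finitely many values, and hence is locally constant.

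Where the slope is nonzero, let $\psi(\bm{z})$ be the point of the closed interval nearest to the root of this affine function. Everywhere else, let $\psi(\bm{z})$ be the point of the closed interval nearest to $0$. The function $\psi$ is continuous on $U$ because the slope is locally constant, and at the other points because $l\leq\psi\leq r$. Within the interval, $g-h$ can change sign only at $\psi(\bm{z})$. The new list has $2K+1<4^{d}$ members.
\end{proof}

\section{Tropical Extremal Problems}\label{S-Known}

The problem posed in \cite{Krivulin12} is
\begin{equation}
\min_{\bm{x}\in\mathbb{X}_{+}^{n}}(\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}).
\label{P-Basic}
\end{equation}
The value $\lambda\oplus(\bm{q}^{-}\bm{p})^{1/2}$ stated there is a lower bound that need not be attained. For the function $\max(3+x_{1}-x_{2},|x_{1}|,|x_{2}|)$, it equals $0$, while the minimum is $1$. The exact solution, given in \cite{Krivulin15}, is
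\begin{gather*}
\mu=\lambda\oplus\bigoplus_{m=1}^{n}(\bm{q}^{-}A^{m-1}\bm{p})^{1/(m+1)},
\\
\bm{x}=(\mu^{-1}A)^{\ast}\bm{u},
\qquad
\mu^{-1}\bm{p}\leq\bm{u}\leq\mu(\bm{q}^{-}(\mu^{-1}A)^{\ast})^{-}.
\end{gather*}

Closed forms are also known for related problems with constraints $B\bm{x}\oplus\bm{g}\leq\bm{x}$ and with bounds on $\bm{x}$ (see the survey \cite{Krivulin14}), and for problems with disjunctive constraints $C\bm{x}\geq\bm{b}$ \cite{Zimmermann03}. Under the general linear constraints
\begin{equation}
B\bm{x}\oplus\bm{b}\leq C\bm{x}\oplus\bm{d},
\label{I-TwoSided}
\end{equation}
problem \eqref{P-Basic} is solved by Parsons, Sergeev and Wang \cite{Parsons20} with bisection and Newton iterations, following \cite{Gaubert12}.

If intermediate results may be reused and nested without limit, tropical expressions are very powerful. For linear optimization over integral polytopes, every polynomial-time algorithm yields a tropical circuit with division of polynomial size \cite{Kolman26}. This is why we measure formulas rather than circuits.

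The usual way to bound depth or formula length from below is to find one line in the parameter space on which the function has many breakpoints \cite{Mulmuley99,Telgarsky16,Hrubes23}. We use one result of this kind, due to Carstensen \cite{Carstensen83} (see also \cite{Mulmuley01}). There are acyclic graphs with $n$ vertices, and with arc weights affine in one parameter, in which the weight of a shortest path between two given vertices has $n^{\Omega(\log n)}$ breakpoints. Our method also applies to functions that have only polynomially many breakpoints on every line.

Finally, in ordinary algebra, Esterov and Gusev \cite{Esterov16} study solvability by radicals for systems with prescribed exponents and indeterminate coefficients. We pose the tropical question in the same way.

\section{A General Extremal Problem}\label{S-Main}

For $\gamma\in\mathbb{Q}^{n}$, write $\bm{x}^{\gamma}=x_{1}^{\gamma_{1}}\cdots x_{n}^{\gamma_{n}}$. A \emph{term} with a finite nonempty \emph{support} $E\subset\mathbb{Q}^{n}$ is a function
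$$
T(\bm{x})
=
\min_{\gamma\in E}c_{\gamma}\bm{x}^{\gamma}
=
\Bigl(\bigoplus_{\gamma\in E}c_{\gamma}^{-1}\bm{x}^{-\gamma}\Bigr)^{-1}.
$$
Every quotient of tropical polynomials is a sum of terms, one for each monomial of the numerator. We consider the problem
\begin{equation}
\mu=\min_{\bm{x}\in\mathbb{X}_{+}^{n}}(\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus T_{1}(\bm{x})\oplus\cdots\oplus T_{m}(\bm{x})).
\label{P-General}
\end{equation}
The supports and the pattern of zeros in $A$ are fixed. The other entries of $A$, the entries of $\bm{p}$ and $\bm{q}$, and the coefficients of the terms are independent parameters in $\mathbb{X}_{+}$. Their number is the \emph{size} of the problem.

Let $e_{i}$ be the ordinary unit vectors, with $i\ne j$ understood in $\pm e_{i}\pm e_{j}$. The function in \eqref{P-Basic} is itself a sum of terms with the \emph{basic} supports $\{0\}$, $\{e_{i}\}$, $\{-e_{i}\}$ and $\{e_{i}-e_{j}\}$.

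A \emph{type} $\mathcal{E}$ is a family of supports, in any number of variables, that contains the basic supports and is closed under one-to-one renaming of variables. We require that only finitely many vectors $\gamma$ occur in it, up to renaming. The number of vectors in a support need not be bounded. Let $L_{\mathcal{E}}(N)$ be the least number such that every problem of size at most $N$ with supports in $\mathcal{E}$ has a formula for $\mu$ of at most that length. Implicit constants may depend on $\mathcal{E}$.

\subsection{The Main Result}

Call a vector \emph{slanted} if it has at least two nonzero entries. The first group of conditions on a type restricts its slanted vectors.
\begin{itemize}
\item[(A1)] Every support either contains no slanted vector, or consists of positive multiples of one vector $\pm e_{i}\pm e_{j}$.
\item[(A2)] Every support either has all its slanted vectors nonnegative, or consists of positive multiples of one vector $e_{i}-e_{j}$.
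\item[(A3)] The same as (A2), with nonpositive in place of nonnegative.
\end{itemize}

A \emph{literal} of a support $E$ is a pair $(i,\sigma)$, $\sigma=\pm1$, such that $\sigma\gamma_{i}>0$ for some $\gamma\in E$. Let $n_{+}(E)$ and $n_{-}(E)$ count the literals with $\sigma=1$ and $\sigma=-1$. The second group of conditions restricts these numbers.
\begin{itemize}
\item[(B1)] Every support has $n_{+}+n_{-}\leq2$.
\item[(B2)] Every support has $n_{-}=0$ or $\max(n_{+},n_{-})\leq1$.
\item[(B3)] Every support has $n_{+}=0$ or $\max(n_{+},n_{-})\leq1$.
\end{itemize}
These are analogues of the easy cases of Boolean satisfiability in the refined Schaefer classification \cite{Allender09}.

\begin{theorem}\label{T-Main}
The following statements hold for every type $\mathcal{E}$.
\begin{enumerate}
\item If $\mathcal{E}$ satisfies at least one of (A1)--(A3) and at least one of (B1)--(B3), then $L_{\mathcal{E}}(N)=N^{\Theta(\log N)}$.
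\item If $\mathcal{E}$ satisfies none of (A1)--(A3), then $L_{\mathcal{E}}(N)=2^{\Theta(N)}$.
\item In the remaining case, if $L_{\mathcal{E}}$ is quasi-polynomial, then every language in $\mathrm{P}$ has Boolean formulas of quasi-polynomial size. Conversely, if every language in $\mathrm{NP}$ has such formulas, then $L_{\mathcal{E}}$ is quasi-polynomial.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{S-General}--\ref{S-Remaining}. Inverting all variables interchanges (A2) with (A3) and (B2) with (B3), and we use this symmetry freely.

\subsection{Bounds for All Types}\label{S-General}

In ordinary notation, a monomial is $c_{\gamma}+\gamma\cdot\bm{x}$. The inequality $\mu\leq t$ means that the inequalities $T(\bm{x})\leq t$, taken over all terms, have a common solution. Each of them is a disjunction of linear inequalities.

In all lower bounds, we put $p_{i}=-M$ and $q_{i}=M$, so that $\bm{p}$ and $\bm{q}$ contribute $\|\bm{x}\|_{\infty}-M$ to the objective function. This confines $\bm{x}$ to a cube. There, a monomial can be \emph{disabled} by giving it a large coefficient, and a whole term by giving it large negative coefficients.

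\begin{lemma}\label{L-All}
Every type satisfies $N^{\Omega(\log N)}\leq L_{\mathcal{E}}(N)\leq2^{O(N)}$.
\end{lemma}
\begin{proof}
The value $\mu$ is the least of the values of at most $2^{N}$ problems obtained by selecting one monomial $c_{j}+\gamma^{(j)}\cdot\bm{x}$ in each term. By linear programming duality, each of these values is the maximum of $\sum w_{j}c_{j}$ over the vertices of the polytope
$$
w_{j}\geq0,\qquad\sum w_{j}=1,\qquad\sum w_{j}\gamma^{(j)}=0.
$$
There are at most $2^{N}$ vertices, and their coordinates have $N^{O(1)}$ digits. This gives the upper bound.

For the lower bound, take Carstensen's graph and negate its weights. Delete the vertices on no path from the source $o$ to the sink $o'$, and subdivide arcs so that all such paths have the same number $h$ of arcs. The size remains polynomial. The inequalities $w_{ij}+x_{i}-x_{j}\leq t$ for all arcs, $-x_{o}\leq t$ and $x_{o'}\leq t$ are solvable if and only if $(h+2)t$ is at least the greatest weight of a path. For large $M$, this determines $\mu$ on an interval containing all the breakpoints. Lemmas~\ref{L-Balance} and~\ref{L-Break} now give the bound.
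\end{proof}

\subsection{Construction of Short Formulas}\label{S-Upper}

Condition (B2) excludes vectors with two negative entries, so in its presence each of (A1) and (A3) implies (A2). By symmetry, it suffices to prove statement~1 under (A1) and (B1), under (A2) and (B1), and under (A2) and (B2). All exponents below have $N^{O(1)}$ digits, so we need only obtain depth $O(\log^{2}N)$.

Fix one of the conditions (A1), (A2) that the type satisfies. A term is \emph{rigid} if its support satisfies the second alternative of that condition. The rigid terms and the terms given by $\bm{p}$ and $\bm{q}$ form the \emph{core}. The other terms are \emph{free}. For a set $S$ of monomials of free terms, let $\tau(S)$ be the least $t$ for which some $\bm{x}$ makes all core terms and all members of $S$ at most $t$.

\begin{lemma}\label{L-Core}
The value $\tau(S)$ has a formula of depth $O(\log^{2}N)$.
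\end{lemma}
\begin{proof}
For a term whose vectors are positive multiples $\alpha\delta$ of one vector $\delta$, the inequality $T(\bm{x})\leq t$ reads
$$
\delta\cdot\bm{x}+w(t)\leq0,
\qquad
w(t)=\min_{\alpha}\frac{c_{\alpha}-t}{\alpha}.
$$
We encode such inequalities by a graph. An arc $u\to v$ of weight $w$ stands for $y_{v}\geq y_{u}+w$, and $y_{0}=0$. A system of this kind is solvable if and only if the graph has no positive cycle.

Under (A1), we use the standard doubling of variables \cite{Mine06}, with nodes $0,\pm1,\ldots,\pm n$. The vector $\delta=\sigma e_{i}+\sigma'e_{j}$ gives the arcs $\sigma i\to-\sigma'j$ and $\sigma'j\to-\sigma i$. The vector $\sigma e_{i}$ gives $\sigma i\to0$ and $0\to-\sigma i$, and the zero vector gives a loop at $0$. Solutions pass between the two systems by $y_{\pm i}=\pm x_{i}$ and $x_{i}=(y_{i}-y_{-i})/2$. Put $h=2n+1$, and let $\varphi(t)$ be the greatest weight of a nonempty closed walk with at most $h$ arcs.

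Under (A2), the nodes are $0,1,\ldots,n$. The vector $e_{i}-e_{j}$ gives the arc $i\to j$, and $-e_{j}$ gives $0\to j$. Let $X_{j}(t)$ be the greatest weight of a walk from $0$ to $j$ with at most $h$ arcs. If there is no positive cycle, then $\bm{X}(t)$ is the least solution of the arc inequalities. The remaining monomials $c+\gamma\cdot\bm{x}$ of the core and of $S$ have $\gamma\geq0$, so it is enough to test them at $\bm{X}(t)$. Let $\varphi(t)$ be the maximum of the weights of closed walks as before and of the quantities $c+\gamma\cdot\bm{X}(t)-t$.

In both cases, $\varphi(t)\leq0$ if and only if $t\geq\tau(S)$. All slopes of $\varphi$ are at most $-\varepsilon$, for a rational $\varepsilon>0$ that depends only on the type. Thus $\tau(S)$ is the only root of $\varphi$, and
\begin{equation}
t+\varepsilon^{-1}\max(0,\varphi(t))\geq\tau(S)
\label{I-Root}
\end{equation}
for all $t$, with equality at $t=\tau(S)$.

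For each arc $e$, the function $-w_{e}$ is a tropical polynomial in $t$, that is, a maximum of affine functions. So are $Q=-\sum_{e}w_{e}$ and $w_{e}+Q$. Let $W$ be the matrix of the graph with the weights $w_{e}+Q$. The greatest original weight of a nonempty walk from $u$ to $v$ with at most $h$ arcs is
$$
\max_{1\leq l\leq h}\bigl((W^{l})_{uv}+(h-l)Q\bigr)-hQ,
$$
where $W^{l}$ is the tropical power. Hence $\varphi=P-R$, where $R$ is a sufficiently large constant multiple of $hQ$, and
$$
P(t)=\max_{i}(P_{i}+it),
\qquad
R(t)=\max_{j}(R_{j}+jt).
$$
The slopes of all polynomials involved are multiples of a fixed fraction and have magnitude $N^{O(1)}$. A tropical product of two such polynomials, or of two matrices of them, therefore adds $O(\log N)$ to the depth of the coefficients. With products arranged in balanced trees, $P_{i}$ and $R_{j}$ have depth $O(\log^{2}N)$.

Just to the right of $\tau(S)$, both $P$ and $R$ are affine, with different slopes. So $\tau(S)$ is one of the numbers $(P_{i}-R_{j})/(j-i)$, $i\ne j$. The minimum of the left-hand side of \eqref{I-Root} over these numbers is the required formula.
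\end{proof}

Now fix $t$. A \emph{part} of a free term is the minimum of some of its monomials; the empty part equals $+\infty$. A collection of parts \emph{conflicts} if no $\bm{x}$ makes all of them and all core terms at most $t$. This happens if and only if $\tau(S)>t$ for every selection $S$ of one monomial from each part. Under (A2), a monomial of a free term with a negative exponent is called a \emph{lower bound}, and a part whose vectors are all nonnegative is called \emph{increasing}.

\begin{lemma}\label{L-Helly}
Under (A1), every conflicting set of monomials has a conflicting subset with at most two members.

Under (A2), every conflicting set $S$ of lower bounds has a conflicting subset with at most one member. If $S$ does not conflict, its inequalities and those of the core have a least solution. An increasing part $T$ exceeds $t$ at this solution if and only if $S\cup\{T\}$ conflicts. In that case, $T$ already conflicts with a subset of $S$ having no more members than $T$ has variables.
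\end{lemma}
\begin{proof}
Use the graphs of Lemma~\ref{L-Core}. Under (A1), all arcs of free monomials meet the node $0$, and a simple positive cycle contains at most two such arcs.

Under (A2), no arc enters $0$. A positive cycle therefore lies in the core, and then the empty set conflicts. Otherwise, each coordinate $X_{j}$ is the weight of a path with only one arc leaving $0$, and so is attained with at most one member of $S$. The terms given by $\bm{q}$ and the part $T$ are nondecreasing in $\bm{x}$. If one of them exceeds $t$ at $\bm{X}$, it still does so when we retain only the members of $S$ needed for its variables.
\end{proof}

\begin{proof}[Proof of statement 1]
We express the statement $\mu>t$ as a combination of statements $\tau(S)>t$ by AND and OR. The combination will have depth $O(\log^{2}N)$ and will not depend on $t$ or the parameters. Replacing AND by $\min$ and OR by $\max$ then gives a formula for $\mu$, and Lemmas~\ref{L-Core} and~\ref{L-All} finish the proof. Conflict of a bounded number of parts is expressed in depth $O(\log N)$. Reachability in a graph with $O(N)$ nodes is expressed through its arcs in depth $O(\log^{2}N)$.

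Under (A2), set aside the increasing free terms; under (A1), set aside nothing. In each of the three cases, every other free term has no slanted vectors and at most two literals. Split it into two parts $G$ and $\overline{G}$ with at most one literal each. At a fixed $t$, the monomials of such a part define nested sets, so a nonempty part acts as a single monomial.

Suppose (B1) holds. We have $\mu\leq t$ if and only if one part of each split term can be chosen so that the chosen parts and the terms set aside do not conflict. By Lemma~\ref{L-Helly}, any conflict among them is already present among at most two chosen parts and at most one term set aside. Call two parts $G$, $H$, possibly equal, incompatible if they conflict, either alone or with one term set aside. Draw an arc from $G$ to $\overline{H}$ for every incompatible ordered pair.

Avoiding incompatible pairs is a 2-satisfiability problem. It is unsolvable if and only if some $G$ and $\overline{G}$ are reachable from each other \cite{Aspvall79}. Thus $\mu>t$ if and only if this happens, or the empty collection conflicts, or a single term set aside conflicts.

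Suppose (A2) and (B2) hold. In each split term, let $G$ consist of the lower bounds, so that $\overline{G}$ is increasing and has at most one variable. Define $G$ inductively to be \emph{forced} if $\overline{G}$ conflicts, either alone or with one forced part. This is a reachability condition. Every solution at level $t$ satisfies $G(\bm{x})\leq t$ for all forced $G$.

We claim that $\mu>t$ if and only if the forced parts conflict, either alone or with one term set aside. Such a conflict clearly implies $\mu>t$. If there is none, take the least solution for the core and the forced parts. By Lemma~\ref{L-Helly}, it satisfies the terms set aside. If it violates some $\overline{G}$, the same lemma shows that $G$ is forced and hence satisfied. So $\mu\leq t$, which proves the claim.

Let $k\geq2$ bound the number of variables in a monomial of the type. The forced parts conflict alone if and only if a collection of at most one of them does. They conflict with an increasing term if and only if each monomial of that term conflicts with some collection of at most $k$ of them. These conditions add only $O(\log N)$ to the depth.
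\end{proof}

\subsection{Exponential Lower Bounds}\label{S-Lower}

We first describe a function whose graph cannot be covered by few continuous graphs. For $\bm{z}=(\theta_{1},a_{1},\ldots,\theta_{n},a_{n})\in\mathbb{R}^{2n}$, put
$$
V(\bm{z})=\sum_{k:\,a_{k}<0}\theta_{k}.
$$
Let $\Omega$ be the set of points with $\theta_{1}+\cdots+\theta_{n}<1$ and
\begin{equation}
\theta_{k}>0,
\qquad
|a_{k}|>\theta_{1}+\cdots+\theta_{k-1}
\qquad
(k=1,\ldots,n).
\label{I-Omega}
\end{equation}

\begin{lemma}\label{L-Cover}
Let $f(s,\bm{z})$ be a plain expression such that, for every $\bm{z}\in\Omega$, the inequality $f(s,\bm{z})\leq0$ is equivalent to $s\geq V(\bm{z})$. Then $f$ has depth greater than $n/2-1$ and has $2^{\Omega(n)}$ leaves.
\end{lemma}
\begin{proof}
Let $d$ be the depth. For $\bm{z}\in\Omega$, the function $\max(f(\cdot,\bm{z}),0)$ is not affine near $V(\bm{z})$. By Lemma~\ref{L-Break}, there is a list of fewer than $4^{d+1}$ continuous functions on $\mathbb{R}^{2n}$, at least one of which equals $V$ at each point of $\Omega$.

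Let $\Omega_{k}$ consist of the points that have $\theta_{j}=a_{j}=0$ for $j\leq k$, satisfy \eqref{I-Omega} for the indices above $k$, and have $\sum\theta_{j}<1$. We show that at each $\bm{z}\in\Omega_{k}$, at least $2^{k}$ members of the list equal $V(\bm{z})$. For $k=0$, this has just been observed.

Take $\bm{z}\in\Omega_{k}$ with $k\geq1$, and let $\bm{z}(\theta,a)$ be obtained from it by setting $\theta_{k}=\theta$ and $a_{k}=a$. For small $\theta>0$ and any $a\ne0$, this point lies in $\Omega_{k-1}$. The value of $V$ there is $V(\bm{z})$ if $a>0$, and $V(\bm{z})+\theta$ if $a<0$.

Let $a$ tend to zero from each side. The list is finite, so on each side the same $2^{k-1}$ members equal $V$ along a subsequence. By continuity, at the point $\bm{z}(\theta,0)$ at least $2^{k-1}$ members equal $V(\bm{z})$, and at least $2^{k-1}$ equal $V(\bm{z})+\theta$. These two groups are disjoint because $\theta>0$. Now let $\theta$ tend to zero along a subsequence on which the groups do not change. All their members equal $V(\bm{z})$ at $\bm{z}$, which completes the induction.

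For $k=n$ and $\bm{z}=0$, we obtain $2^{n}<4^{d+1}$. Applying this to the expression given by Lemma~\ref{L-Balance} bounds the number of leaves.
\end{proof}

The function $V$ governs the solvability of the system
\begin{equation}
\begin{gathered}
x_{0}\geq0,\qquad x_{n}\leq s,\qquad x_{k}\geq x_{k-1},
\\
x_{k}\geq x_{k-1}+\theta_{k}\quad\text{or}\quad x_{k-1}\leq a_{k}
\qquad(k=1,\ldots,n).
\end{gathered}
\label{I-Chain}
\end{equation}

\begin{lemma}\label{L-Chain}
For $\bm{z}\in\Omega$, system \eqref{I-Chain} is solvable if and only if $s\geq V(\bm{z})$, and it then has a solution with entries in $[0,1]$. The same holds if the alternatives $x_{k-1}\leq a_{k}$ are replaced by $0\leq a_{k}$.
\end{lemma}
\begin{proof}
Every solution is nonnegative. The first alternative must therefore hold whenever $a_{k}<0$, and so $x_{n}\geq V(\bm{z})$. Conversely, let $x_{k}$ be the sum of the $\theta_{j}$ with $j\leq k$ and $a_{j}<0$. The first alternative holds if $a_{k}<0$, and the second holds by \eqref{I-Omega} if $a_{k}>0$.
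\end{proof}

Call a type \emph{reversing} if both a nonnegative and a nonpositive slanted vector occur in it. Call a slanted vector of the type \emph{active} if it has entries of both signs or if the type is reversing.

Suppose that every support with an active vector consists of positive multiples of one vector $\pm e_{i}\pm e_{j}$. Then a reversing type satisfies (A1), and any other type satisfies (A2) or (A3). Hence statement~2 of Theorem~\ref{T-Main} follows from Lemma~\ref{L-All} and the next two lemmas.

\begin{lemma}\label{L-Switch}
Suppose that all active vectors are positive multiples of vectors $\pm e_{i}\pm e_{j}$. If a support contains an active vector $\gamma$ and a vector $\beta$ that is not a positive multiple of $\gamma$, then $L_{\mathcal{E}}(N)=2^{\Omega(N)}$.
\end{lemma}
\begin{proof}
We work at the level $t=0$ with $M=1$. The basic supports provide arbitrary bounds on variables and on their differences.

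Up to a positive factor, $\gamma\cdot\bm{x}=u-v$, where each of $u$, $v$ is a variable or its negative. If $\gamma$ has both signs, we take both to be variables. Otherwise the type is reversing, and positive multiples of both $e_{i}+e_{j}$ and $-e_{i}-e_{j}$ occur. They allow us to impose $x_{j}=-x_{i}$, so we may again treat $u$ and $v$ as variables.

Take a term with the given support. Disable all its monomials except those of $\gamma$ and $\beta$, and fix its other variables at zero. Then $\beta\cdot\bm{x}=\beta_{1}u+\beta_{2}v$. We cannot have $\beta_{1}>0>\beta_{2}$, since $\beta$ would then be active and hence a positive multiple of $\gamma$.

Add the inequalities $y\leq u$ and $v\leq y'$, where $y,y'\in[-1,1]$. Over $u\in[y,1]$ and $v\in[-1,y']$, the minimum of $u-v$ is $y-y'$. Up to an additive constant, the minimum of $\beta_{1}u+\beta_{2}v$ is zero, or $\beta_{1}y$ with $\beta_{1}>0$, or $\beta_{2}y'$ with $\beta_{2}<0$. Choose the two remaining coefficients as suitable affine functions of $\theta$ and $a$. Elimination of $u$ and $v$ then gives the disjunction of $y'\geq y+\theta$ with, respectively,
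$$
0\leq a,
\qquad
y\leq a,
\qquad\text{or}\qquad
-y'\leq a.
$$

In the first two cases, $n$ copies with $(y,y')=(x_{k-1},x_{k})$ yield the systems of Lemma~\ref{L-Chain}. In the third case, we take $-x_{0},\ldots,-x_{n}$ as the variables and put $(y,y')=(-x_{k},-x_{k-1})$, which yields \eqref{I-Chain} again. We thus have a problem of size $O(n)$, with coefficients affine in $(s,\bm{z})$, in which $\mu\leq0$ is equivalent to $s\geq V(\bm{z})$ for $\bm{z}\in\Omega$. Lemma~\ref{L-Cover} applies to any formula for $\mu$.
\end{proof}

The second obstruction is arithmetic: the minimum requires tropical roots of exponentially many prime degrees.

\begin{lemma}\label{L-Primes}
If some active vector $\gamma$ is not a positive multiple of a vector $\pm e_{i}\pm e_{j}$, then $L_{\mathcal{E}}(N)=2^{\Omega(N)}$.
\end{lemma}
\begin{proof}
Consider finite systems of inequalities $\beta\cdot\bm{x}\leq t$, where the vectors $\beta$ occur in the type. Call a linear form $\ell$ \emph{derivable} if eliminating auxiliary variables from such a system leaves exactly $\ell\leq\omega t$ for a rational $\omega>0$. Positive rational multiples of derivable forms are derivable. If a variable $z$ has coefficients $1$ and $-1$ in two derivable forms, then eliminating $z$ shows that their sum is derivable. Using $\pm z$ and $\pm(x-z)$, we can thus delete a variable from a form or identify two of its variables.

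We first derive a form $rx-y$ with $r>0$, $r\ne1$. If $\gamma$ has exactly two nonzero entries, their absolute values differ. If it has more, choose three nonzero entries such that $\gamma_{1}$ and $\gamma_{2}$ have the same sign, and $\gamma_{3}$ has the opposite sign if that is possible. One of the derivable forms $\gamma_{1}x+\gamma_{3}y$ and $(\gamma_{1}+\gamma_{2})x+\gamma_{3}y$ has coefficients of different absolute values. When $\gamma$ has both signs, we are done after scaling and renaming.

Otherwise, the type is reversing. We then have derivable forms $\rho x+z$ and $-z-\rho'y$ with positive $\rho$, $\rho'$, not both equal to $1$. Renaming and scaling replace $\rho'$ by its inverse, so we may assume $\rho\ne\rho'$. The sum of the two forms gives $r=\rho/\rho'$.

Let $g>h\geq1$ be the coprime integers with $r=g/h$ or $r=h/g$. Consider the system
\begin{gather*}
\xi-x_{0}\leq t,\qquad x_{n}\leq t,\qquad rx_{k-1}-y_{k,0}\leq\omega t,
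\\
y_{k,j-1}-y_{k,j}\leq t\quad(1\leq j\leq2g),
\qquad
y_{k,j}-x_{k}\leq t\quad(0\leq j\leq2g),
\end{gather*}
for $k=1,\ldots,n$, where the inequalities with $r$ stand for their derivations. It corresponds to a problem of size $O(n)$ with the unwanted monomials disabled. In the last group, we disable all terms except one for each $k$, say the one with $j=j_{k}$. What remains is solvable if and only if $r^{n}\xi\leq Wt$, where
$$
W=1+r^{n}+\sum_{k=1}^{n}r^{n-k}(\omega+1+j_{k}).
$$
For $0\leq\xi\leq1$, the least $t$ is $r^{n}\xi/W\in[0,1]$, and it is attained at $\xi$ times a fixed vector. Choose $M$ above the norm of that vector, and disable monomials and terms on the cube $\|\bm{x}\|_{\infty}\leq M+1$. Outside this cube, the objective function exceeds $1$. Hence $\mu=r^{n}\xi/W$.

Next, every integer $m$ with $|m|\leq g^{n}$ has the form
$$
m=\sum_{i=0}^{n-1}d_{i}g^{i}h^{n-1-i}
$$
with integers $|d_{i}|\leq g$. This is clear for $n=1$. For $n>1$, choose $d_{0}$ with $|d_{0}|<g$, $d_{0}m\geq0$ and $d_{0}h^{n-1}\equiv m\pmod{g}$. Then $|m-d_{0}h^{n-1}|\leq g^{n}$, and induction applies to $(m-d_{0}h^{n-1})/g$.

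Take the numbers $j_{k}-g$ to be these digits in the appropriate order. We obtain $W=W_{0}+m/D^{n-1}$, where $D$ is the denominator of $r$ and $W_{0}$ corresponds to $j_{1}=\cdots=j_{n}=g$. Let $\pi\leq g^{n}$ be a prime that divides neither $gh$ nor the denominator of $\omega$. We can choose $m$ so that $\pi$ divides the numerator of $W$, and hence the denominator of $r^{n}/W$.

A single formula for $\mu$ must serve all these choices. Each of its slopes in $\xi$ is a sum of products of its exponents. Every such prime $\pi$ therefore divides the denominator of some exponent. By Chebyshev's estimate $\sum_{\pi\leq x}\log\pi=\Omega(x)$, the denominators have $\Omega(g^{n})$ digits in total.
\end{proof}

\subsection{The Remaining Case}\label{S-Remaining}

\begin{proof}[Proof of statement 3]
Suppose that none of (B1)--(B3) holds. We simulate Boolean circuits at the level $t=0$.

For a support $E$ with literals, let $\varepsilon$ be the least absolute value of a nonzero entry of its vectors. Introduce a variable $u_{\ell}$ for each literal $\ell=(i,\sigma)$, and impose
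\begin{equation}
\min_{\gamma\in E}\gamma\cdot\bm{x}\leq-\varepsilon,
\qquad
\sigma x_{i}\geq\sigma u_{\ell}\quad\text{for all }\ell.
\label{I-Clause}
\end{equation}
The system is unsolvable when all $u_{\ell}$ are zero. It has the solution $\bm{x}=-\sigma e_{i}$ when one $u_{\ell}$ equals $-\sigma$ and the others are zero. Decreasing any $\sigma u_{\ell}$ preserves solutions. We fix at zero every $u_{\ell}$ not mentioned below.

Call a system in $u_{1}$, $u_{2}$, $w$ and auxiliary variables a \emph{gate} if it has the following properties. It is solvable at $(-1,0,0)$, $(0,-1,0)$ and $(0,0,1)$, but not at $(0,0,0)$. Its solutions are preserved when $u_{1}$ or $u_{2}$ decreases or $w$ increases. If some support has $n_{+}\geq2$ and $n_{-}\geq1$, then \eqref{I-Clause} is a gate.

Since (B1) fails, some support $E$ has at least three literals, and by symmetry we assume $n_{+}(E)\geq2$. If the preceding case does not occur, then $n_{+}(E)\geq3$, and the failure of (B2) gives a support $E'$ with $n_{-}(E')\geq2$. Use \eqref{I-Clause} for $E$, with variables $u_{1},u_{2},u_{3}$ for three positive literals. Let $\eta$ be the least number for which it is solvable at $(0,0,-\eta)$. The solution set is a finite union of rational polyhedra, so $\eta$ exists and is rational, and $0<\eta\leq1$.

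Add \eqref{I-Clause} for $E'$, with its constant multiplied by $\eta$ and with variables $v,w$ for two negative literals. Impose $v=u_{3}+\eta$. The choice $u_{3}=0$ gives solvability at $(-1,0,0)$ and $(0,-1,0)$, and $u_{3}=-\eta$ gives it at $(0,0,1)$. At $(0,0,0)$, we would need $v\leq0$ and $w=0$, which is impossible. So a gate exists in all cases.

Let $\kappa$ be the least $w$ allowed by the gate when $u_{1}=u_{2}=0$. It is rational and lies in $(0,1]$. Take a Boolean circuit with AND and OR nodes and with negations only at the inputs. Number its nodes $1,\ldots,m$ in topological order, with output $m$, and introduce variables $w_{1},\ldots,w_{m}$.
\begin{itemize}
\item For an input node $k$, impose $w_{k}\geq0$ if it is true and $w_{k}\geq-\kappa^{k}$ if it is false.
\item For an OR node $k$ with operands $i,j$, impose $w_{k}\geq w_{i}$ and $w_{k}\geq w_{j}$.
\item For an AND node $k$ with operands $i,j$, apply the gate, with its constants multiplied by $\kappa^{k-1}$, to $(w_{i},w_{j},w_{k}+\kappa^{k})$.
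\end{itemize}
By induction, every solution has $w_{k}\geq0$ at all true nodes. On the other hand, there is a solution with $w_{k}=0$ at true nodes and $w_{k}=-\kappa^{k}$ at false nodes. Its auxiliary variables are scaled copies of three fixed solutions of the gate, so a constant $M$ suffices. Add $w_{m}\leq-\kappa^{m}$. We obtain a problem of size $O(m)$ in which $\mu>0$ if and only if the output is true. Each coefficient depends on at most one input bit, and the coefficients have a common denominator with $O(m)$ digits.

Let $\mu$ have a formula of length $l$. Make it plain, clear all denominators and apply Lemma~\ref{L-Balance}. The result has depth $O(\log l)$ and operates on integers with $O(l+m)$ digits. Addition, maximum and minimum of such integers have Boolean depth $O(\log(l+m))$. The circuit therefore has an equivalent Boolean formula of size $2^{O(\log^{2}(l+m))}$. Languages in P have circuits of polynomial size, so the first implication follows.

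For the converse, assume (A1) or (A2), and use the notation of Section~\ref{S-Upper}. By Lemma~\ref{L-Helly}, $\mu>t$ if and only if every selection of one monomial from each free term contains a set $S$ with $|S|\leq k+1$ and $\tau(S)>t$. This is a Boolean function $B$ of the $N^{O(1)}$ bits $y_{S}(t)$ that record whether $\tau(S)>t$. Its negation is an NP predicate, so by hypothesis $B$ has a formula of quasi-polynomial size.

Sort the numbers $\tau(S)$ as $\tau_{1}\leq\tau_{2}\leq\cdots$, which takes depth $O(\log^{2}N)$ in $\max$ and $\min$ \cite{Batcher68}. Put $\Delta_{j}=\tau_{j+1}-\tau_{j}$. The bits are constant on $[\tau_{j},\tau_{j+1})$, and $\mu$ lies between the least and the greatest $\tau_{j}$. Hence
\begin{gather*}
\mu=\tau_{1}+\sum_{j}\Delta_{j}B(\bm{y}(\tau_{j})),
\\
\Delta_{j}y_{S}(\tau_{j})=\min(\Delta_{j},\max(0,\tau(S)-\tau_{j})).
\end{gather*}
Each summand is obtained from the Boolean formula by computing with bits multiplied by $\Delta_{j}$, as in \cite{Kolman26}: AND becomes $\min$, OR becomes $\max$, and NOT becomes subtraction from $\Delta_{j}$. The total length is quasi-polynomial.
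\end{proof}

\subsection{Particular Cases and Extensions}

If all supports are single vectors, each of (A1), (A2), (A3) implies the corresponding condition (B1), (B2), (B3). The third case of the theorem then does not occur.

\begin{corollary}
For polynomial objective functions, $L_{\mathcal{E}}(N)=N^{\Theta(\log N)}$ in each of the following cases, and $L_{\mathcal{E}}(N)=2^{\Theta(N)}$ otherwise.
\begin{enumerate}
\item All monomials in two or more variables are, up to coefficients, powers of $x_{i}^{\pm1}x_{j}^{\pm1}$.
\item Apart from powers of $x_{i}x_{j}^{-1}$, these monomials all have nonnegative exponents, or all have nonpositive exponents.
\end{enumerate}
\end{corollary}

For example, either the monomials $x_{i}x_{j}x_{k}$ or the monomials $x_{i}^{-1}x_{j}^{-1}$ can be added to \eqref{P-Basic} without losing a short solution, but not both. The monomials $x_{i}^{2}x_{j}^{-1}$ cannot be added at all. Among rational terms, $(C\bm{x})^{-}\bm{b}$, which corresponds to the constraints of \cite{Zimmermann03}, satisfies (A3) and (B3) and so can be added.

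Next, suppose that the added terms, like $\bm{x}^{-}A\bm{x}$, do not change when $\bm{x}$ is multiplied by a scalar. Each nonzero vector in their supports then has entries of both signs, and the third case is again absent.

\begin{corollary}
Let the entries of each vector in each nonbasic support sum to zero. If every such support consists of positive multiples of one vector $e_{i}-e_{j}$, then $L_{\mathcal{E}}(N)=N^{\Theta(\log N)}$. Otherwise, $L_{\mathcal{E}}(N)=2^{\Theta(N)}$.
\end{corollary}

We now return to problem \eqref{P-Basic} under the linear constraints \eqref{I-TwoSided}. A very special case already has no short solution.

\begin{theorem}\label{T-TwoSided}
Every formula for the minimum in the problem
\begin{gather*}
\min\ x_{0}^{-1},
\\
x_{k-1}\leq x_{k},\qquad x_{k-1}\leq a_{k}\oplus\theta_{k}^{-1}x_{k}\quad(k=1,\ldots,n),\qquad x_{n}\leq s,
\end{gather*}
has depth greater than $n/2-1$ and contains $2^{\Omega(n)}$ operations, whatever its exponents. Any solution by the matrix operations of Section~\ref{S-Formulas}, on matrices of order $n^{O(1)}$, must nest them to depth $\Omega(n/\log^{2}n)$.
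\end{theorem}
\begin{proof}
The constraints have a greatest solution, given by $x_{n}=s$ and
$$
x_{k-1}=\min(x_{k},\max(a_{k},x_{k}-\theta_{k})).
$$
So the minimum is attained. It is at most zero if and only if \eqref{I-Chain} is solvable. Lemmas~\ref{L-Chain} and~\ref{L-Cover} give the first claim. The second follows because each matrix operation has depth $O(\log^{2}n)$.
\end{proof}

The recursion in this proof takes $O(n)$ operations. Its depth is thus optimal up to a constant factor.

Finally, Lemma~\ref{L-Cover} cannot be obtained by counting the breakpoints of the function on a line. It applies to the function, in ordinary notation,
$$
f(s,\bm{z})=\min_{J\subseteq\{1,\ldots,n\}}\max\Bigl(\max_{k\notin J}(-a_{k}),\ \sum_{k\in J}\max(\theta_{k},0)-s\Bigr).
$$
The minimum is attained when $J$ is an initial segment in the increasing order of the $a_{k}$. Along any line, this order and the signs of the $\theta_{k}$ change $O(n^{2})$ times. Between changes, $f$ always equals one of $2n+1$ affine functions, so it has $O(n^{4})$ breakpoints in all. Moreover, sorting and partial sums evaluate $f$ in polylogarithmic parallel time if branching is allowed. Hence branching cannot in general be removed from a computation of a continuous piecewise linear function while keeping its depth polylogarithmic.

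\section{Conclusion}

The rational extensions of problem \eqref{P-Basic} have been classified by the length of a formula for the minimum. Unless all of P has quasi-polynomial Boolean formulas, short closed forms exist exactly when one of (A1)--(A3) and one of (B1)--(B3) hold. No hypothesis is needed for polynomial terms, for homogeneous terms or for two-sided linear constraints. An unconditional proof in the remaining case would show that NP has no quasi-polynomial Boolean formulas.

Two questions are left open. Lemma~\ref{L-Primes} counts the digits of exponents, and we do not know whether its bound holds for the number of operations alone. It would also be of interest to apply the method of Lemma~\ref{L-Cover} to convex functions such as the tropical permanent.

\begin{thebibliography}{99}

\bibitem{Allender09}
E.~Allender, M.~Bauland, N.~Immerman, H.~Schnoor and H.~Vollmer, The complexity of satisfiability problems: Refining Schaefer's theorem, \emph{J. Comput. System Sci.} 75 (2009), 245--254.

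\bibitem{Aspvall79}
B.~Aspvall, M.~F. Plass and R.~E. Tarjan, A linear-time algorithm for testing the truth of certain quantified Boolean formulas, \emph{Inform. Process. Lett.} 8 (1979), 121--123.

\bibitem{Batcher68}
K.~E. Batcher, Sorting networks and their applications, \emph{Proc. AFIPS Spring Joint Computer Conference}, 1968, 307--314.

\bibitem{Brent74}
R.~P. Brent, The parallel evaluation of general arithmetic expressions, \emph{J. ACM} 21 (1974), 201--206.

\bibitem{Butkovic10}
P.~Butkovi\v{c}, \emph{Max-linear Systems: Theory and Algorithms}, Springer, 2010.

\bibitem{Carstensen83}
P.~J. Carstensen, \emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}, Ph.D. thesis, University of Michigan, 1983.

\bibitem{Comin26}
C.~Comin, Explicit strongly polynomial bounds for mean-payoff and parity games, arXiv:2612.09645.

\bibitem{Esterov16}
A.~Esterov and G.~Gusev, Multivariate Abel--Ruffini, \emph{Math. Ann.} 365 (2016); arXiv:1405.1252.

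\bibitem{Gaubert12}
S.~Gaubert, R.~D. Katz and S.~Sergeev, Tropical linear-fractional programming and parametric mean payoff games, \emph{J. Symbolic Comput.} 47 (2012), 1447--1478.

\bibitem{Hrubes23}
P.~Hrube\v{s} and A.~Yehudayoff, Shadows of Newton polytopes, \emph{Israel J. Math.} 256 (2023).

\bibitem{Kolman26}
P.~Kolman, M.~Kore\v{c}ek and H.~R. Tiwary, Virtual extended formulations from efficient optimization, arXiv:2612.21167.

\bibitem{Krivulin12}
N.~Krivulin, A complete closed-form solution to a tropical extremal problem, \emph{Advances in Computer Science}, WSEAS Press, 2012, 146--151; arXiv:1210.3658.

\bibitem{Krivulin14}
N.~Krivulin, Tropical optimization problems, arXiv:1408.0313.

\bibitem{Krivulin15}
N.~Krivulin, Extremal properties of tropical eigenvalues and solutions to tropical optimization problems, \emph{Linear Algebra Appl.} 468 (2015), 211--232; arXiv:1311.0442.

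\bibitem{Marker02}
D.~Marker, \emph{Model Theory: An Introduction}, Springer, 2002.

\bibitem{Mine06}
A.~Min\'e, The octagon abstract domain, \emph{Higher-Order Symb. Comput.} 19 (2006), 31--100.

\bibitem{Mulmuley99}
K.~Mulmuley, Lower bounds in a parallel model without bit operations, \emph{SIAM J. Comput.} 28 (1999), 1460--1509.

\bibitem{Mulmuley01}
K.~Mulmuley and P.~Shah, A lower bound for the shortest path problem, \emph{J. Comput. System Sci.} 63 (2001), 253--267.

\bibitem{Parsons20}
J.~Parsons, S.~Sergeev and H.~Wang, Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games, arXiv:2009.12930.

\bibitem{Spira71}
P.~M. Spira, On time-hardware complexity tradeoffs for Boolean functions, \emph{Proc. 4th Hawaii International Conference on System Sciences}, 1971, 525--527.

\bibitem{Telgarsky16}
M.~Telgarsky, Benefits of depth in neural networks, \emph{Proc. COLT}, 2016; arXiv:1602.04485.

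\bibitem{Zimmermann03}
K.~Zimmermann, Disjunctive optimization, max-separable problems and extremal algebras, \emph{Theoret. Comput. Sci.} 293 (2003), 45--54.

\end{thebibliography}

\end{document}
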